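# UNSTABLE CONVERGENCE POINTS OF RECURSIVE STOCHASTIC ALGORITHMS AND THE ARITHMETIC OF THE GAIN EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Ljung asserts that a recursive stochastic algorithm cannot converge to a linearly unstable stationary point of its differential equation, provided that a single correction term has positive definite covariance there. We ask for which gains $ct^{-\alpha}$, $0<\alpha\le 1$, this is true.

For time-invariant $C^\infty$ algorithms with bounded i.i.d. driving noise, and for hyperbolic stationary points, it is true if and only if $\alpha$ is irrational. For rational $\alpha<1$ it can fail, for a given such algorithm and point, for only finitely many $c$. If only finitely many derivatives are assumed, or if a zero eigenvalue is allowed, there are counterexamples for every $\alpha<1$.

## TABLE OF CONTENTS

1. Introduction
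2. The Algorithm
3. Main Theorems
4. On the Assumptions
5. Summary and Concluding Remarks

Appendices A, B, C – Proof of Lemma 1

Appendix D – Proof of Theorems 2 and 3

References

## 1. INTRODUCTION

Consider the algorithm

$$x(t)=x(t-1)+\gamma(t)Q\big(x(t-1),\varphi(t)\big) \tag{1.1}$$

where the observations $\varphi(t)$ are dependent and may be affected by earlier estimates. Ljung (1975) associates with it an ordinary differential equation (ODE) $\dot x=f(x)$, where $f$ is the mean of $Q$. His Theorem 5, restated in Ljung (1977), excludes convergence to a point $x^*$ where $f'(x^*)$ has an eigenvalue with positive real part. Its only excitation condition, (3.11), is that $Q$ has a positive definite covariance matrix at $x^*$.

This condition concerns one time instant, so it allows successive noise terms to cancel. The cancellation can be complete. Let $e(t)$ be independent and equal to $0$ or $1$ with probability $1/2$. Take $\varphi(t)=(e(t),e(t-1),e(t-2))$, $\varphi(0)=0$, $\gamma(t)=1/t$ and

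$$Q=e(t)-e(t-1)+\big[8e(t-2)\big(1-e(t-1)\big)-1\big]x \tag{1.2}$$

The assumptions of Ljung's theorem hold and $f(x)=x$. Yet induction on $t$ gives

$$x(t)=e(t)/t,\qquad t\ge1$$

for every $x(0)$. The step that fails in Ljung's proof is the neglect of the cross terms in his Lemma D.1.

The example depends on an algebraic identity between $1/t$ and $1/(t-1)$, which suggests the question: **for which gains is the covariance condition enough?** We answer it for $\gamma(t)=ct^{-\alpha}$. For smooth, time-invariant algorithms with bounded i.i.d. noise, and for hyperbolic $x^*$, it is enough exactly when $\alpha$ is irrational.

Later non-convergence theorems use other conditions. Pemantle (1990), Brandière-Duflo (1996) and Benaïm (1999) require lower bounds for conditional moments of a martingale noise. Dependent observations can be brought to that form by the Poisson equation, Benveniste et al. (1990). The variance of the martingale noise is then proportional to the spectral density of $Q$ at frequency zero, which may vanish under (3.11). Raimond-Tarrès (2023) allow a noise of smaller order than the gain, but their condition (2.19) requires it to be as large in the unstable directions as in the stable ones. This does not follow from (3.11) either. Qiu et al. (2026) need no excitation, but they assume invertible steps and an initial value with a density. Theorem 1 below holds for every initial value, and the spectral density may vanish to any order.

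The proof uses several known devices: repeated Poisson equations, the linearization of Carleman (1932), the inductive argument for the moment inequality of Bonami (1970), and the Borel transform, see Balser (2000). Lévy's zero-one law is used as is customary in non-convergence proofs.

Section 2 gives the assumptions and Section 3 the main results. Section 4 shows that two of the assumptions cannot be dropped. The longer proofs are in the appendices.

## 2. THE ALGORITHM

We study (1.1), with $x(t)\in\mathbb R^n$, together with

$$\varphi(t)=A\big(x(t-1)\big)\varphi(t-1)+B\big(x(t-1)\big)e(t) \tag{2.1}$$

$$\gamma(t)=ct^{-\alpha},\qquad c>0,\quad 0<\alpha\le1 \tag{2.2}$$

When $A(x)$ is stable, put

$$\bar\varphi(t,x)=\sum_{k\ge0}A(x)^kB(x)e(t-k),\qquad f(x)=E\,Q\big(x,\bar\varphi(t,x)\big)$$

### Assumptions on the Algorithm

**I.1** The $e(t)$ are independent, identically distributed and bounded.

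**I.2** $Q$, $A$ and $B$ are Borel functions that do not depend on $t$. They are $C^\infty$ for $x$ in a neighbourhood of $x^*$ and all $\varphi$. The eigenvalues of $A(x^*)$ have modulus less than one.

**I.3** $f(x^*)=0$. The matrix $H=f'(x^*)$ has no eigenvalue on the imaginary axis, and at least one to the right of it.

**I.4** The spectral projection of $Q(x^*,\bar\varphi(t,x^*))$ on the unstable subspace of $H$ is not zero w.p.1.

Condition I.4 follows from the stationary form of Ljung's condition:

**I.4′** $Q(x^*,\bar\varphi(t,x^*))$ has a positive definite covariance matrix.

We say that $x^*$ is *avoided* if there is a $\rho>0$ such that

$$\operatorname{Prob}\{\limsup_{t\to\infty}|x(t)-x^*|<\rho\}=0$$

for all initial values $x(0),\varphi(0)$. An avoided point is not a possible convergence point in the sense of Ljung's (3.10).

## 3. MAIN THEOREMS

Summation by parts turns the noise $\gamma(t)(e(t)-e(t-1))$ into approximately $(\alpha/t)\gamma(t)e(t)$. Higher differences leave higher powers of $1/t$. To stay at $x^*$, the algorithm must cancel this remainder exactly, using quantities that it builds from the gain. The following lemma gives the resulting constraint.

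**Lemma 1.** *Assume I.1–I.4 and let $0<\alpha<1$. There are numbers $a_{jk}$, $j,k\ge0$, not all zero and not depending on $c$, with the following property. If $x^*$ is not avoided for the gain (2.2), then for every real $b$*

$$\sum_{j\alpha+k(1-\alpha)=b}a_{jk}\,c^{\,j-k}=0 \tag{3.1}$$

The proof is given in Appendices A, B and C.

### 3.1. Non-convergence

**Theorem 1.** *Assume I.1–I.4 and let $0<\alpha<1$.*

*i) If $\alpha$ is irrational, then $x^*$ is avoided for every $c>0$.*

*ii) If $\alpha$ is rational, then $x^*$ is avoided for all but finitely many $c>0$.*

*Proof.* Choose $b$ so that the finite sum (3.1) contains a nonzero $a_{jk}$. If $\alpha$ is irrational, the sum has only one term and cannot vanish. In all cases different terms have different values of $j-k$, so the sum is a nonzero Laurent polynomial in $c$. □

### 3.2. Convergence to an Unstable Point

**Theorem 2.** *Let $\alpha\in(0,1]$ be rational and $c>0$. There is a scalar algorithm with constant $A$ and $B$, satisfying I.1–I.3 and I.4′, such that $x(t)\to x^*$ w.p.1 for $\varphi(0)=0$ and every $x(0)$.*

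The proof is given in Appendix D. As in (1.2), the first step erases $x(0)$. There is therefore no conflict with theorems for invertible steps and almost every initial value.

**Corollary.** *Fix a gain (2.2). Every algorithm satisfying I.1–I.3 and I.4′ avoids $x^*$ if and only if $\alpha$ is irrational.*

## 4. ON THE ASSUMPTIONS

Smoothness and hyperbolicity both limit the ways in which the algorithm can reproduce $1/t$. Without them, irrationality gives no protection.

**Theorem 3.** *Let $0<\alpha<1$ and $c>0$ be arbitrary.*

*a) For every integer $r\ge1$ there is an algorithm as in Theorem 2, except that $Q$ is $C^r$ instead of $C^\infty$.*

*b) There is an algorithm in $\mathbb R^3$ satisfying I.1, I.2 and I.4′, with $f(x^*)=0$ and $H=\operatorname{diag}(1,1,0)$, such that $x(t)\to x^*$ w.p.1 for suitable initial values.*

The proof is given in Appendix D. In b), the component with eigenvalue zero acts as a clock.

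## 5. SUMMARY AND CONCLUDING REMARKS

Under I.1–I.3 and Ljung's covariance condition, we have shown the following for the gain $ct^{-\alpha}$.

a) If $\alpha$ is irrational, the unstable point is always avoided.

b) If $\alpha<1$ is rational, each algorithm avoids it except for finitely many $c$.

c) If $\alpha\le1$ is rational, every $c$ is exceptional for some algorithm.

The counterexamples rest on exact cancellations, so they are no argument against rational exponents in practice. They show what the covariance condition can guarantee. We have not treated unbounded noise, gains other than powers, or statement b) for $\alpha=1$.

## APPENDICES

### Notational Conventions

$C$ denotes a constant and $\lambda$ a number in $(0,1)$. Both may change from line to line.

In Appendices A–C we assume I.1–I.4, $\alpha<1$ and $x^*=0$. We use real coordinates $x=(u,s)$ in which $H$ is block diagonal, with $u$ unstable and $s$ stable. By I.4 we may assume that the $u_1$-component $\xi$ of $Q(0,\bar\varphi(0,0))$ is not zero w.p.1.

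Choose $\rho_0$ and a norm so that the data are smooth and $|A(x)|\le\lambda$ for $|x|<3\rho_0$. Multiply $Q,A,B$ by a smooth function of $x$ with values in $[0,1]$, equal to $1$ for $|x|\le\rho_0$ and $0$ for $|x|\ge2\rho_0$. For fixed starting values, $x(t)$ and $\varphi(t)$ are then bounded by constants.

Suppose that $0$ is not avoided and let $\rho\le\rho_0$. By the Markov property, the modified algorithm can be started at some time $t_0$ from fixed values so that

$$\Omega_0=\{|x(t)|<\rho\text{ for all }t\ge t_0\}$$

has positive probability. We consider this process. Its filtration is $\mathcal F_t$, and $E_t$ and $\|\cdot\|_p$ denote the mean and the $L^p$ norm conditional on $\mathcal F_t$.

The proof of Lemma 1 has three steps.

*Step 1* (Appendix A): Functions of the trajectory are expanded in formal series. Nothing in this calculus depends on $c$ or on the starting values.

*Step 2* (Appendix B): On $\Omega_0$, the series describing unstable modes are smaller than every power of $t$, and so is their noise.

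*Step 3* (Appendix C): Eliminating $x$ leaves a series in time alone, which is shown to be nonzero.

## APPENDIX A. Proof of Lemma 1: Formal Expansions

Let $\omega=(\dots,e_{-1},e_0)$ be a sequence in the support of the noise, and let $\sigma$ delete the last entry. Put $\omega_t=(\dots,e(t-1),e(t))$, with the entries up to $t_0$ fixed arbitrarily.

Let $\mathcal H$ be the algebra of continuous complex functions $h(\omega)$ for which there are $C,\lambda$ such that $|h(\omega)-h(\omega')|\le C\lambda^k$ whenever the last $k$ entries agree. Write $Eh$ for the stationary mean, and $P_0h(\omega)$ for the mean of $h(\omega e)$ over a new entry $e$. Since $|P_0^kh-Eh|\le C\lambda^k$, the operator $1-P_0$ is invertible on the elements of $\mathcal H$ with mean zero.

Introduce the rings of formal power series

$$\mathcal K=\mathbb C[[\gamma,\delta]],\qquad \mathcal P=\mathbb C[[x,\gamma,\delta]],\qquad \mathcal G=\mathcal H[[x,\gamma,\delta]]$$

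and put $\epsilon=\gamma\delta$. At time $t$ the variables take the values

$$\gamma_t=c(t+1)^{-\alpha},\qquad \delta_t=(t+1)^{\alpha-1}/c,\qquad \epsilon_t=1/(t+1)$$

A series in $x,\gamma,\epsilon$ alone is called *regular*, and "reg" denotes any such series. Note that $\epsilon$ is not of the form $\gamma\cdot\mathrm{reg}$.

The monomial $x^\nu\gamma^j\delta^k$ has *height* $|\nu|+3j$ and *weight* $|\nu|+3j+k$. The height or weight of a series is the minimum over its terms. Let $g^N$ be the part of $g$ of weight less than $N$, and let $g^N(t)$ be its value at $(x(t),\gamma_t,\delta_t;\omega_t)$. A term of weight $N$ is $O(r_t^N)$, where

$$r_t=|x(t)|+\gamma_t^{1/3}+\delta_t$$

Since $x(t+1)-x(t)=O(\gamma_t)$, we have $r_{t+1}/r_t\to1$ uniformly.

The time shift is the substitution

$$S\gamma=\gamma(1+\epsilon)^{-\alpha},\qquad S\delta=\delta(1+\epsilon)^{\alpha-1}$$

Let $D$ be the derivation with $D\gamma=-\alpha\gamma\delta$ and $D\delta=-(1-\alpha)\delta^2$. Then $\gamma D$ represents $d/dt$, so $S=\exp(\gamma D)$. Put $\Delta=\gamma^{-1}(S-1)$. Smooth functions are identified with their Taylor series.

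**Lemma A.1.** *There is a vector series $q=q_0(x)+\gamma\cdot\mathrm{reg}$, with $Eq_0=f$ and $q_0(0)=Q(0,\bar\varphi(0,0))$, such that for every $N$*

$$x(t+1)=x(t)+\gamma_t\big[q^N(x(t),\gamma_t,\delta_t;\omega_{t+1})+O(r_t^N)\big] \tag{A.1}$$

*On $\Omega_0$ and for large $t$, the constant in the remainder does not depend on $\rho$ or on the start.*

*Proof.* We seek a regular series $\Phi$ such that

$$\Phi(x',S\gamma,S\delta;\omega)=A(x')\Phi^-+B(x')e_0$$

where $\Phi^-=\Phi(x,\gamma,\delta;\sigma\omega)$ and $x'=x+\gamma Q(x,\Phi^-)$. The constant term is $\bar\varphi(0,0)$, and $Q$ is expanded around it. Each further coefficient $h$ obeys

$$h=A(0)\,h\circ\sigma+h'$$

with $h'$ determined by coefficients of lower weight. The unique solution in $\mathcal H$ is $\sum_k A(0)^kh'\circ\sigma^k$. By uniqueness, $\Phi=\bar\varphi(0,x)+\gamma\cdot\mathrm{reg}$.

By Taylor's formula, $d_t=\varphi(t+1)-\Phi^N(x(t),\gamma_t,\delta_t;\omega_{t+1})$ satisfies

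$$|d_{t+1}|\le(\lambda+C\gamma_t)|d_t|+Cr_t^N$$

Hence $d_t=O(r_t^N)$. The effect of the start on $\varphi(t)$ and $d_t$ in these bounds decays exponentially. Take $q=Q(x,\Phi)$. □

Define $Tg=g(x+\gamma q,S\gamma,S\delta;\omega)$ and $P=P_0T$. By (A.1),

$$g^N(t+1)=(Tg)^N(x(t),\gamma_t,\delta_t;\omega_{t+1})+O(r_t^N) \tag{A.2}$$

**Lemma A.2.** *There are linear maps $p\mapsto\hat p$ from $\mathcal P$ to $\mathcal G$ and $\mathcal L:\mathcal P\to\mathcal P$, both fixing $1$, such that for $a\in\mathcal K$*

$$P\hat p=\widehat{\mathcal Lp},\qquad \widehat{ap}=a\hat p,\qquad \mathcal L(ap)=(Sa)\mathcal Lp \tag{A.3}$$

*For $p=x^\nu$,*

$$\begin{aligned}\hat p&=p+\gamma\cdot\mathrm{reg}\\ \mathcal Lp&=p+\gamma f\cdot\nabla p+\gamma^2\cdot\mathrm{reg}\\ T\hat p&=p+\gamma v\cdot\nabla p+\gamma^2\cdot\mathrm{reg}\end{aligned} \tag{A.4}$$

*and each term $x^{\nu'}\gamma^j\epsilon^k$ in (A.4) has $|\nu'|\ge|\nu|-j$. Here $v$ is a vector series in $x,\epsilon$ with*

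$$Ev=f,\qquad \gamma v=\gamma q_0+S\big(\gamma(P_0v-f)\big) \tag{A.5}$$

*Proof.* For $p=x^\nu$ write $\hat p=p+\sum\gamma^j\epsilon^kh_{\nu jk}$ and $\mathcal Lp=p+\sum\gamma^j\epsilon^kl_{\nu jk}$. The sums are over $j\ge1$, $k\ge0$, with $h_{\nu jk}\in\mathcal H[[x]]$ of mean zero and $l_{\nu jk}\in\mathbb C[[x]]$. The coefficient of $\gamma^j\epsilon^k$ in $P\hat p=\widehat{\mathcal Lp}$ reads

$$(1-P_0)h_{\nu jk}+l_{\nu jk}=\text{terms determined at smaller values of }j+k$$

Taking means determines $l_{\nu jk}$, and then $h_{\nu jk}$ is determined uniquely. Each factor $x$ removed by $T$ is replaced by a factor $\gamma$. This gives $|\nu'|\ge|\nu|-j$ by induction, so every coefficient is a finite sum.

For $j=1$ the equations are linear over $\mathbb C[[x]]$, with forcing term $P_0q_0\cdot\nabla p$. The terms of $\hat p$ with $j=1$ therefore have the form $\gamma h\cdot\nabla p$. Put $\gamma v=\gamma q_0+S(\gamma h)$. The equations then give $Ev=f$, $h=P_0v-f$ and the stated term of $\mathcal Lp$. Extend the maps termwise by (A.3). □

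It follows that $\hat p-p$, $T\hat p-p$ and $\mathcal Lp-p$ are divisible by $\gamma$ and have greater height and weight than $p$. Put

$$\mathcal A=\gamma^{-1}(\mathcal L-1)=\Delta+\Gamma S \tag{A.6}$$

Here $\Delta$ and $S$ act on coefficients in $\mathcal K$, and $\Gamma$ is $\mathcal K$-linear with $\Gamma x^\nu=f\cdot\nabla x^\nu+\gamma\cdot\mathrm{reg}$. Let $\Gamma_0=(Hx)\cdot\nabla$. Since $3(j-1)>j$ for $j\ge2$, the map $\Gamma-\Gamma_0$ raises height. Consequently $\mathcal A-\Gamma_0$ raises weight.

Split the homogeneous polynomials of each degree in $x$ according to the sign of the real parts of the eigenvalues of $\Gamma_0$. With coefficients in $\mathcal K$, this gives

$$\mathcal P=W_+\oplus W_0\oplus W_-$$

We have $u_i\in W_+$, $1\in W_0$, and $s^\nu\in W_-$ for $\nu\neq0$.

Finally, the $\mathcal H$-linear extension of $p\mapsto\hat p$ to $\mathcal G$ is the identity plus a map that raises height, so it is invertible. Modulo weight $N$, every $g\in\mathcal G$ is thus a finite sum $\sum\chi_l\hat p_l$ with $\chi_l\in\mathcal H$. Define the $\mathcal K$-linear map $[\,\cdot\,]:\mathcal G\to\mathcal P$ by

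$$\Big[\sum\chi_l\hat p_l\Big]=\sum(E\chi_l)\,p_l$$

For regular $g$ we have

$$[g]=Eg+\gamma\cdot\mathrm{reg} \tag{A.7}$$

where the last term has greater height than $g$.

## APPENDIX B. Proof of Lemma 1: Behaviour on $\Omega_0$

Put $\kappa=\min(\alpha/3,\,1-\alpha)$.

**Lemma B.1.** *There is a $\rho>0$, not depending on the start, such that $r_t=O(t^{-\kappa})$ w.p.1 on $\Omega_0$.*

*Proof.* Write $q_0=q_{00}+q_{01}x+\cdots$. Let $h_0=\sum_{k\ge1}P_0^kq_{00}$ and $h_1=\sum_{k\ge1}P_0^k(q_{01}-H)$, and put

$$y_t=x(t)+\gamma_t\big(h_0(\omega_t)+h_1(\omega_t)x(t)\big)$$

By (A.1) with $N=2$,

$$y_{t+1}=y_t+\gamma_t(Hy_t+m_{t+1}+z_t)$$

The $m_t$ are bounded martingale differences. On $\Omega_0$ we have $|z_t|\le C_1\rho|y_t|+Ct^{-\kappa}$ for large $t$, with $C_1$ independent of $\rho$ and the start.

On $\Omega_0$, solve the stable part forwards from a large time $t_1$ and the unstable part backwards from infinity. With $\tau_t=\sum_{j<t}\gamma_j$ and some $a>0$,

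$$y_t=O(e^{-a\tau_t})+\sum_{j\ge t_1}\gamma_jK(t,j)(m_{j+1}+z_j),\qquad |K(t,j)|\le Ce^{-a|\tau_t-\tau_j|}$$

where $K$ is deterministic. The squares of the weights sum to $O(\gamma_t)$. By Azuma's inequality and the Borel-Cantelli lemma, the martingale sum is $O(\gamma_t^{1/3})$ w.p.1.

Since $\alpha<1$, for all $\theta>0$

$$\sum_j\gamma_j|K(t,j)|(j^{-\kappa}+\theta)\le C_2(t^{-\kappa}+\theta)$$

with $C_2$ depending only on $H$ and the gain. The finite number $M=\sup_{t\ge t_1}|y_t|/(t^{-\kappa}+\theta)$ therefore satisfies $M\le C'+C_1C_2\rho M$, where $C'$ is random but independent of $\theta$. Take $\rho<1/(2C_1C_2)$ and let $\theta\to0$. □

Fix this $\rho$. For $b\ge0$, let $\mathcal G_b$ consist of the series $g$ with $g^N(t)=O(t^{-b})$ w.p.1 on $\Omega_0$, where $N\ge b/\kappa$. By Lemma B.1 the choice of $N$ is immaterial, and $\mathcal G_b$ is an ideal. Put

$$\mathcal P_b=\{p:\hat p\in\mathcal G_b\},\qquad \mathcal G_\infty=\bigcap_b\mathcal G_b,\qquad \mathcal P_\infty=\bigcap_b\mathcal P_b$$

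Then $\mathcal P_\infty$ is a $\mathcal K$-module. It contains sums of its elements whose weights tend to infinity, and it contains $p$ whenever it contains $\gamma p$.

**Lemma B.2.** *Suppose that $\|X_t\|_4\le C\|X_t\|_2+Ct^{-b}<\infty$ and that $X_t=O(t^{-b})$ w.p.1 on $\Omega_0$. Then $\|X_t\|_2=O(t^{-b})$ w.p.1 on $\Omega_0$.*

*Proof.* For an integer $K\ge1$, let $\Omega_K=\{|X_t|\le Kt^{-b}\text{ for all }t\}$. If $\|X_t\|_2\ge2Kt^{-b}$, then $\|X_t\|_4\le2C\|X_t\|_2$. The Paley-Zygmund inequality then gives

$$\operatorname{Prob}(\Omega_K\mid\mathcal F_t)\le1-\tfrac9{16}(2C)^{-4}$$

By Lévy's zero-one law, this happens only finitely often w.p.1 on $\Omega_K$. The events $\Omega_K$ cover $\Omega_0$ up to a null set. □

Now fix $N$. Let $V$ be the finite-dimensional quotient of $\mathcal P$ by the series of weight at least $N$. Let $Y_t$ be the linear form $Y_t(p)=\hat p^N(t)$ on $V$.

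Expand $T\hat p-(\widehat{\mathcal Lp})\circ\sigma$ over $\mathcal H$ in the series $\hat p'\circ\sigma$, where $p'$ runs through the monomials. By (A.3), the coefficients are annihilated by $P_0$. Hence (A.2) gives

$$Y_{t+1}=Y_t\Big(\mathcal L+\sum_ah_a(\omega_{t+1})M_a\Big)+O(r_t^N) \tag{B.1}$$

with finitely many real $h_a\in\mathcal H$, orthonormal for $E$, and $P_0h_a=0$. The maps $M_a$ and $\mathcal L-1$ raise weight and take values in the multiples of $\gamma$.

Since $\mathcal L-1$ is nilpotent on $V$, we can write

$$\mathcal L^{j-1}M_a\mathcal L^{-j}=\sum_{0\le i<2N}j^iM_{(a,i)}$$

For a word $w=((a_1,i_1),\dots,(a_m,i_m))$ with $0\le m<N$, let $M_w$ be the ordered product of the $M_{(a_r,i_r)}$. Put

$$J_{w,t}(L)=\sum_{1\le j_1<\dots<j_m\le L}\ \prod_{r=1}^m j_r^{\,i_r}h_{a_r}(\omega_{t+j_r})$$

Both $M_w$ and $J_{w,t}$ equal $1$ for the empty word. For fixed $L$, iteration of (B.1) gives

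$$Y_{t+L}=\sum_wJ_{w,t}(L)\,Y_tM_w\mathcal L^L+O(r_t^N) \tag{B.2}$$

**Lemma B.3.** *Let $\chi_l\in\mathcal H$ be finitely many real orthonormal functions. For every sufficiently large $L$, the conditional second moment matrix of the variables $\chi_l(\omega_{t+L})J_{w,t}(L)$ is positive definite, uniformly in $t$ and $\omega_t$.*

*Proof.* Suppress $t$ in $J$ and put $|w|=\sum(i_r+\frac12)$. If $w$ is $\bar w$ followed by $(a,i)$, then $J_w(j)$ is a martingale with increments $j^ih_a(\omega_{t+j})J_{\bar w}(j-1)$. By induction,

$$\|J_w(j)\|_2\le Cj^{|w|},\qquad \|J_w(j)-J_w(j-k)\|_2\le Ck^{1/2}j^{|w|-1/2}$$

Take $k=\lceil\sqrt j\rceil$ and condition on $\mathcal F_{t+j-k}$. For $\chi\in\mathcal H$ and $j'\in\{j-1,j\}$ we get, uniformly,

$$E_t\{\chi(\omega_{t+j})J_w(j')J_{w'}(j')\}=(E\chi)\,E_t\{J_w(j')J_{w'}(j')\}+o(j^{|w|+|w'|}) \tag{B.3}$$

For nonempty words,

$$E_t\{J_w(L)J_{w'}(L)\}=\sum_{j\le L}j^{i+i'}E_t\{(h_ah_{a'})(\omega_{t+j})J_{\bar w}(j-1)J_{\bar w'}(j-1)\}$$

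If exactly one word is empty, the left side is zero. By (B.3) and induction, $L^{-|w|-|w'|}E_t\{J_w(L)J_{w'}(L)\}$ converges uniformly. The limit is zero unless $w$ and $w'$ have the same sequence $a_1,\dots,a_m$, and in that case it is

$$\int_{0<y_1<\dots<y_m<1}\prod_r y_r^{\,i_r+i_r'}\,dy$$

This matrix is positive definite, because distinct monomials are linearly independent on the simplex. Apply (B.3) once more, with $\chi=\chi_l\chi_{l'}$. □

**Lemma B.4.** *If $g\in\mathcal G_\infty$, then $[g]\in\mathcal P_\infty$ and $Pg\in\mathcal G_\infty$. Moreover $\mathcal A\mathcal P_\infty\subset\mathcal P_\infty$.*

*Proof.* Fix $b$ and $N\ge b/\kappa$, and let $V_b$ be the image of $\mathcal P_b$ in $V$. Let $g\in\mathcal G_b$. Write $g=\sum\chi_l\hat p_l$ modulo weight $N$, with $\chi_l$ real and orthonormal. By (B.2),

$$X_t=\sum_{l,w}\chi_l(\omega_{t+L})J_{w,t}(L)\,Y_t(M_w\mathcal L^Lp_l)$$

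is $O(t^{-b})$ on $\Omega_0$. For large $L$, Lemma B.3 shows that $\|X_t\|_2$ and $\|X_t\|_4$ are both comparable to $\max_{l,w}|Y_t(M_w\mathcal L^Lp_l)|$. By Lemma B.2,

$$M_w\mathcal L^Lp_l\in V_b \tag{B.4}$$

First take $g=\hat p$ with $p\in\mathcal P_b$. Then (B.4) gives $\mathcal L^LV_b\subset V_b$, with equality since $\mathcal L$ is invertible. Using both $L$ and $L+1$, we get $\mathcal LV_b=V_b$. Hence every $M_w$ preserves $V_b$, and so does $M_a=\sum_iM_{(a,i)}\mathcal L$.

For general $g$, (B.4) now gives $p_l\in V_b$, so $[g]\in\mathcal P_b$. Also, modulo weight $N$,

$$Pg=\sum_l(P_0\chi_l)\widehat{\mathcal Lp_l}+\sum_{l,a}P_0(\chi_lh_a)\widehat{M_ap_l}$$

so $Pg\in\mathcal G_b$. Since $b$ is arbitrary, all assertions follow. □

**Lemma B.5.** *Let $\mathcal M\subset\mathcal P$ be a $\mathcal K$-module with $\mathcal A\mathcal M\subset\mathcal M$. Suppose that the part of lowest weight of each nonzero element of $\mathcal M$ lies in $W_+$. Then $\mathcal M\subset\mathcal P_\infty$.*

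*Proof.* Fix $N\ge2/\kappa$, and fix $L$ as in Lemma B.3 for the single function $\chi=1$. Taking out a factor $\gamma$, we can write (B.2) as

$$Y_{t+L}=Y_t\Big(1+\gamma_tF+\gamma_t\sum_{w\ne\emptyset}J_{w,t}(L)F_w\Big)+O(r_t^N) \tag{B.5}$$

Here the $F_w$ are fixed linear maps of $V$, and $F=\mathcal A(1+\mathcal L+\dots+\mathcal L^{L-1})$. The image $V^+$ of $\mathcal M$ in $V$ is invariant under $F$, and $F-L\Gamma_0$ raises weight. The part of lowest weight of an eigenvector shows that all eigenvalues of $F$ on $V^+$ have positive real part.

Given a large $t$, put $t_k=t+kL$, $\bar\gamma_k=\gamma_{t_k}$ and $\bar m=\lceil\eta\gamma_t^{-1}\log t\rceil$. Let $Z_k$, $0\le k\le\bar m$, solve (B.5) along the times $t_k$ without the remainder, starting from $Z_0=Y_t$. Choose $\eta>0$ so small that every product of at most $\bar m$ factors $1+O(\gamma_t)$ occurring here is bounded by $Ct^{\alpha/5}$. Then

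$$Z_{\bar m}-Y_{t_{\bar m}}=O(t^{2-\kappa N})\quad\text{w.p.1 on }\Omega_0 \tag{B.6}$$

We claim that for every integer $d\ge0$, uniformly in $m\le\bar m$ and $p\in V$,

$$\|Z_m(p)\|_4^2\le C_d\|Z_m(p)\|_2^2+C_d|p|^2t^{1-d\alpha/2} \tag{B.7}$$

This is clear for $d=0$. For the induction step, put $\phi_{k,m}=\prod_{k\le i<m}(1+\bar\gamma_iF)$ and $p_{kw}=F_w\phi_{k+1,m}\,p$. Then

$$Z_m(p)=Y_t(\phi_{0,m}p)+\sum_{k<m}\bar\gamma_k\sum_{w\ne\emptyset}J_{w,t_k}(L)Z_k(p_{kw}) \tag{B.8}$$

The sum over $k$ is a martingale. Burkholder's and Minkowski's inequalities give the first estimate below. Orthogonality and Lemma B.3 give the second.

$$\|Z_m(p)\|_4^2\le C|Y_t(\phi_{0,m}p)|^2+C\sum_{k,w}\bar\gamma_k^2\|Z_k(p_{kw})\|_4^2$$

$$|Y_t(\phi_{0,m}p)|^2+\sum_{k,w}\bar\gamma_k^2\|Z_k(p_{kw})\|_2^2\le C\|Z_m(p)\|_2^2$$

Moreover,

$$\sum_{k,w}\bar\gamma_k^2|p_{kw}|^2\le C\gamma_t\,t^{2\alpha/5}(\log t)|p|^2\le Ct^{-\alpha/2}|p|^2$$

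These three estimates take (B.7) from $d$ to $d+1$.

Suppose now that $Y_t=O(t^{-b})$ on $V^+$, w.p.1 on $\Omega_0$, where $0\le b\le\kappa N-2$. This holds for $b=0$. Let $p$ run through a basis of $V^+$. By (B.6), and (B.7) with $d$ large, Lemma B.2 applies to $X_t=Z_{\bar m}(p)$. Hence, by (B.8),

$$|Y_t(\phi_{0,\bar m}p)|=|E_tX_t|=O(t^{-b})$$

Since $\alpha<1$, we have $\bar m=o(t)$ and $\sum\bar\gamma_k\sim\eta\log t$. The inverse of $\phi_{0,\bar m}$ on $V^+$ is therefore $O(t^{-\eta'})$, where $\eta'>0$ does not depend on $b$. So $b$ can be replaced by $b+\eta'$.

After finitely many repetitions we obtain $\mathcal M\subset\mathcal P_{\kappa N-2}$. Let $N\to\infty$. □

## APPENDIX C. Proof of Lemma 1: Elimination of the State

Counting powers of $t$ is not enough here. A stable mode driven by $\gamma$ responds with a series $(D+\mu)^{-1}\gamma$, and this series does contain a term $\gamma\delta=1/t$. We shall show that such responses can never be combined into a series in $\epsilon$ alone.

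Let $\mathcal Z$ be the countable set of nonzero integer combinations of the eigenvalues of $H$.

**Lemma C.1.** *There is a $\mathbb C[[\gamma,\epsilon]]$-module $\mathcal R\subset\gamma\mathcal K$ containing $\gamma$ such that*

*i) $\mathcal R$ is closed under products, under $S$, and under infinite sums that are finite in each degree in $\gamma$;*

*ii) $(\Delta+\mu)^{-1}\mathcal R\subset\mathcal R$ for $\mu\in\mathcal Z$;*

*iii) $\mathcal R\cap\mathbb C[[\epsilon]]=\{0\}$.*

*Proof.* Put $\beta=\alpha/(1-\alpha)$. Choose a ray from $0$ in $\mathbb C$ that does not meet $\mathcal Z$. For $a=\gamma^j\sum_ka_k\delta^k$ with $j\ge1$, define the Borel transform

$$\mathcal Ba(\zeta)=\sum_k\frac{a_k\zeta^k}{(j\beta+k-1)!}$$

where the factorial is given by the gamma function. Say that $a$ has *type* $d\ge0$ if $\mathcal Ba$ converges near $0$, continues analytically along the ray, and is $O((1+|\zeta|)^d)$ on it.

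If $a'$ has degree $j'$ in $\gamma$, comparison of coefficients gives

$$\mathcal B(Da)=-(1-\alpha)\zeta\,\mathcal Ba$$

$$\mathcal B(aa')(\zeta)=\int_0^1y^{j\beta-1}(1-y)^{j'\beta-1}\,\mathcal Ba(y\zeta)\,\mathcal Ba'((1-y)\zeta)\,dy$$

Thus types add under products, and $D$ raises the type by one. For $\mu\in\mathcal Z$, the factor $\mu-(1-\alpha)\zeta$ has no zero on the ray. So $(D+\mu)^{-1}$ and $D(D+\mu)^{-1}$ both preserve the type.

Let $\mathcal R$ consist of the series in $\gamma\mathcal K$ whose part of degree $j$ in $\gamma$ has type $j-1$, for every $j\ge1$. Since $\gamma$ has type $0$, $\epsilon$ has type $1$ and $S=\exp(\gamma D)$, the module property and i) follow. The transform of $\epsilon^j$ is a nonzero multiple of $\zeta^j$, which gives iii).

For ii), let $D\gamma$ denote the operator $a\mapsto D(\gamma a)$. It preserves $\mathcal R$ and raises the degree in $\gamma$. We have

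$$\Delta+\mu=\Big(1+\sum_{k\ge1}\frac{(D\gamma)^k}{(k+1)!}\,D(D+\mu)^{-1}\Big)(D+\mu)$$

The first factor is inverted by a Neumann series that is finite in each degree. □

Call a $\mathcal K$-linear map of $\mathcal P$ *admissible* if it does not lower height and its matrix in the basis $x^\nu$ has entries in $\mathbb C+\mathcal R$. Admissible maps form an algebra containing $\Gamma$. An infinite sum of them is admissible if its terms raise height by amounts tending to infinity. An admissible map that raises height also raises weight.

**Lemma C.2.** *There is an admissible $\Psi$ such that $\Psi1=1$, $\Psi-1$ raises height, and $\Psi W_+$, $\Psi W_0$, $\Psi W_-$ are invariant under $\mathcal A$.*

*Proof.* By (A.6), it suffices to find $\Psi$, and a map $\Gamma'$ that is block diagonal for $W_+\oplus W_0\oplus W_-$, such that

$$R=(\Delta\Psi)+\Gamma(S\Psi)-\Psi\Gamma'$$

vanishes. Here $\Delta$ and $S$ act on matrix entries. Indeed, then $\mathcal A\Psi=\Psi(\Delta+\Gamma'S)$.

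Start from $\Psi=1$ and $\Gamma'=\Gamma_0$. Suppose that $R$ is admissible and raises height by at least $m$, as it does initially for $m=1$. Split it as $R_d+R_o$, its block diagonal part and the rest. Solve

$$(\Delta X)+\Gamma_0X-X\Gamma_0=-R_o$$

Between two fixed degrees in $x$, the commutator acts on the off-diagonal blocks as a finite constant matrix with eigenvalues in $\mathcal Z$. Triangularize it and use Lemma C.1 ii). This gives an admissible $X$ that raises height by at least $m$.

Replace $\Psi$ by $\Psi+X$ and $\Gamma'$ by $\Gamma'+R_d$. The new defect is

$$\Gamma(SX)-\Gamma_0X-X(\Gamma'-\Gamma_0)-(\Psi+X-1)R_d$$

It is admissible and raises height by at least $m+1$, so the corrections converge. Since $\Gamma1=\Gamma_01=0$, all of them annihilate $1$. □

Put $U_i=\Psi u_i$. Lemma B.5, applied to $\mathcal M=\Psi W_+$, gives

$$U_i\in\mathcal P_\infty \tag{C.1}$$

**Lemma C.3.** *There is a $\mathcal K$-linear map $\Lambda:\mathcal P\to\mathcal K$, admissible and not depending on $c$ or the start, such that $\Lambda1=1$, $\Lambda x^\nu\in\mathcal R$ for $\nu\ne0$, and $\Lambda\mathcal P_\infty\subset\mathcal P_\infty$.*

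*Proof.* Let $\Pi_0$ be the projection on $W_0$ along $W_+\oplus W_-$, and put $\Pi=\Psi\Pi_0\Psi^{-1}$. This map is admissible and fixes $1$. It raises the height of $s^\nu$ for $\nu\neq0$, since $\Pi_0s^\nu=0$.

In each quotient $V$, the map $\mathcal A$ has disjoint spectra on the three subspaces of Lemma C.2, because $\mathcal A-\Gamma_0$ raises weight. On $V$, therefore, $\Pi$ is a polynomial in $\mathcal A$. By Lemma B.4, $\Pi\mathcal P_\infty\subset\mathcal P_\infty$.

Next define a $\mathcal K$-linear map $\Theta_1$. It fixes every $s^\nu$, including $1$. Write each other monomial in one chosen way as $u_ix^\nu$, and put

$$\Theta_1(u_ix^\nu)=u_ix^\nu-[x^\nu\hat U_i]$$

By (A.4) and (A.7), $\Theta_1$ is admissible and raises the height of these monomials. By (C.1) and Lemma B.4, $\Theta_1p-p\in\mathcal P_\infty$ for all $p$.

Thus $\Theta=\Pi\Theta_1$ is admissible, preserves $\mathcal P_\infty$, fixes $1$, and raises the height of every $x^\nu$ with $\nu\ne0$. It follows that $\Theta^{m+1}-\Theta^m$ raises height by at least $m$. The limit $\Lambda=\lim\Theta^m$ exists, is admissible, takes values in $\mathcal K$ and preserves $\mathcal P_\infty$. For $\nu\neq0$, the element $\Lambda x^\nu$ of $\mathbb C+\mathcal R$ has positive height, so it lies in $\mathcal R$. □

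Let $v_1\in\mathcal H[[\epsilon]]$ be the $u_1$-component of $v$ at $x=0$. The next lemma is the only place where I.4 is used.

**Lemma C.4.** *There is a $\chi\in\mathcal H$ such that $P_0\chi=0$ and $E(\chi v_1)\ne0$ in $\mathbb C[[\epsilon]]$.*

*Proof.* Put $\chi_j=P_0^j\xi-(P_0^{j+1}\xi)\circ\sigma$. Then $P_0\chi_j=0$ and

$$E(\chi_jP_0^j\xi)=E\chi_j^2=E(P_0^j\xi)^2-E(P_0^{j+1}\xi)^2$$

Since $E\xi=0$, these numbers sum to $E\xi^2>0$. Take $\chi=\chi_j\ne0$.

Each $(\gamma D)^m\gamma$ is a nonzero multiple of $\gamma\epsilon^m$. We can therefore write $\gamma v_1=\sum_m\tilde v_m(\gamma D)^m\gamma$. By (A.5), the formal series $\tilde v(z)=\sum\tilde v_mz^m$ satisfies

$$\tilde v=\xi+e^zP_0\tilde v,\qquad E\tilde v=0$$

These equations determine the $\tilde v_m$ recursively. Hence $\tilde v$ is the Taylor series of $\sum_ke^{kz}P_0^k\xi$.

The function $\sum_ke^{kz}E(\chi P_0^k\xi)$ is a power series in $e^z$ with radius of convergence greater than one. Its $j$th coefficient is nonzero. Its Taylor series at $z=0$ is therefore nonzero, and so is $E(\chi v_1)$. □

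We can now finish the proof of Lemma 1. Put $G_\nu=\gamma^{-1}[P(\chi\widehat{x^\nu})]$. Since $P_0\chi=0$, equations (A.4) and (A.7) give

$$G_\nu=E(\chi v)\cdot\nabla x^\nu+\gamma\cdot\mathrm{reg}$$

By Lemma C.3:

- $\Lambda G_\nu\in\mathcal R$ if $|\nu|\ne1$;
- $\Lambda G_\nu\in\mathbb C[[\epsilon]]+\mathcal R$ if $|\nu|=1$;
- $\Lambda G_\nu\in E(\chi v_1)+\mathcal R$ if $x^\nu=u_1$.

Write $U_1=u_1+\sum b_\nu x^\nu$. All $b_\nu$ lie in $\mathbb C+\mathcal R$. Those with $|\nu|=1$ lie in $\mathcal R$, because $\Psi-1$ raises height. The term $b_\nu x^\nu$ contributes $(Sb_\nu)G_\nu$ to

$$G=\gamma^{-1}[P(\chi\hat U_1)]$$

Consequently

$$\Lambda G\in E(\chi v_1)+\mathcal R$$

By Lemma C.4 and Lemma C.1 iii), the series $\Lambda G=\sum a_{jk}\gamma^j\delta^k$ is not zero. Its construction does not involve $c$ or the start.

On the other hand, (C.1) and Lemmas B.4 and C.3 give $\Lambda G\in\mathcal P_\infty$. If $0$ is not avoided, then $\Omega_0$ has positive probability for some start. So for every $N$,

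$$\sum_{3j+k<N}a_{jk}\,c^{\,j-k}(t+1)^{-j\alpha-k(1-\alpha)}=O(t^{-\kappa N})$$

The omitted terms have exponent $j\alpha+k(1-\alpha)\ge\kappa N$. Hence (3.1) holds for all $b<\kappa N$, and $N$ is arbitrary. □

## APPENDIX D. Proof of Theorems 2 and 3

The notation of this appendix is independent of Appendices A–C.

### Proof of Theorem 2

We first construct a fixed sequence of steps that leaves $0$ and returns exactly to $0$, for every sufficiently late starting time. The noise will then trigger it at random times.

Let $\alpha=p/q$ with positive integers $p,q$. Put

$$z=t^{-1/q},\qquad\gamma=cz^p,\qquad\epsilon=z^q,\qquad w_i=(1+i\epsilon)^{-\alpha}$$

so that $\gamma(t+i)=\gamma w_i$. We seek smooth functions $F_0=1,F_1,\dots,F_{2p}$ such that the recursion

$$x_{-1}=0,\qquad x_i=x_{i-1}+\gamma w_iF_i(x_{i-1}) \tag{D.1}$$

gives $x_{2p}=0$ for all large $t$.

The coefficient of $\epsilon^k$ in $w_i$ is $\binom{-\alpha}{k}i^k$. By Vandermonde's determinant, any $p$ of the $w_i$ form a basis modulo $\epsilon^p$. For $p<i\le2p$, choose constants $F_i=a_i$ with

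$$1+\sum_{i=p+1}^{2p}a_iw_i=O(\epsilon^p) \tag{D.2}$$

Here $a_{2p}\ne0$, since otherwise $w_0,w_{p+1},\dots,w_{2p-1}$ would be dependent modulo $\epsilon^p$.

Let $\mathcal O\subset\mathbb R[[z]]$ be the ring of power series in $\gamma$ and $\epsilon$. Rationality enters through the identity

$$\epsilon^p=(\gamma/c)^q\in\gamma\mathcal O$$

It shows that $w_1,\dots,w_p$ span $\mathcal O$ modulo $\gamma\mathcal O$.

Let $F_1,\dots,F_p$ be formal series without constant terms. Then $x_i\in\gamma+\gamma^2\mathcal O$ for $0\le i\le p$, and (D.2) gives $x_{2p}\in\gamma^2\mathcal O$. Adding $b_ix^j$ to $F_i$, for $1\le i\le p$, changes $x_{2p}$ by

$$\gamma^{j+1}\sum_{i=1}^p b_iw_i\pmod{\gamma^{j+2}\mathcal O}$$

We can thus choose the coefficients successively, for $j=1,2,\dots$, so that $x_{2p}=0$ formally.

By Borel's theorem there are $C^\infty$ functions with these Taylor series. With them, $x_{2p}(z)$ is smooth and flat at $z=0$, meaning that all its derivatives vanish there.

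It remains to remove this flat error. We have

$$y=x_{2p-1}(z)=-a_{2p}cz^p(1+O(z))$$

so small $z\ge0$ is a smooth function of $|y|^{1/p}$. For these $y$ redefine

$$F_{2p}(y)=a_{2p}-\frac{x_{2p}(z)}{\gamma w_{2p}} \tag{D.3}$$

and keep the value $a_{2p}$ on the other side of $0$. A flat function of $|y|^{1/p}$ is a flat function of $y$. Hence $F_{2p}$ is smooth near $0$ and can be extended smoothly to $\mathbb R$. Now (D.1) returns exactly to $0$ for all $t\ge t_1$, say.

Let $e(t)=\pm1$ with probability $1/2$, and take $L\ge\max(t_1,2p)$. Let $\varphi(t)$ be the shift register $(e(t),\dots,e(t-L-2p))$. With $\varphi(0)=0$, entries with time index at most $0$ are zero. The polynomial

$$I(t)=\frac{e(t)^2+e(t)}2\prod_{k=1}^L\frac{e(t-k)^2-e(t-k)}2$$

indicates a $+1$ preceded by $L$ values $-1$. Such times exceed $L$ and are more than $L$ apart. Put

$$Q=\sum_{i=0}^{2p}I(t-i)F_i(x)+\Big(1-\sum_{i=0}^{2p}I(t-i)\Big)Kx-\big(1-e(t-1)^2\big)\Big(K+\frac1c\Big)x$$

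The last term acts only at $t=1$, where it gives $x(1)=0$. After that, $x(t)=0$ except during disjoint cycles (D.1), in which $x(t)=O(\gamma(t))$. So $x(t)\to0$.

With $\pi=2^{-L-1}$,

$$f(x)=\pi\sum_iF_i(x)+\big(1-(2p+1)\pi\big)Kx$$

By (D.2), $f(0)=0$, and $f'(0)>0$ for large $K$. The stationary value of $Q$ at $x=0$ has mean zero and equals $1$ with positive probability. Hence I.4′ holds. □

### Proof of Theorem 3

a) Take an integer $p>\alpha r$, and put $\epsilon=1/t$ and $\gamma=c\epsilon^\alpha$. Use (D.1) and (D.2) with $F_1=\dots=F_p=0$. Then $|y|^{1/\alpha}$ is an analytic function of $\epsilon$ with a simple zero at $0$. The correction in (D.3) is analytic in $\epsilon$ and is $O(\epsilon^p)$. It is therefore a convergent series $\sum_{k\ge p}b_k|y|^{k/\alpha}$, whose extension by zero is $C^r$. The rest of the construction is unchanged.

b) Let $e(t)$ be uniform on $\{-1,1\}^3$, and write $\varphi(t)=(e(t),e(t-1))=(e,e')$. Put

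$$g=e_1'x_1,\qquad d=x_3-ge_3',\qquad\epsilon=gd$$

and

$$Q=(1+\epsilon)^{-\alpha}e-e'+\begin{pmatrix}x_1-e_1'e_2'x_2\\ x_2-e_1'e_2'x_1\\ d^2\big((1+\epsilon)^{\alpha-1}-1\big)/\epsilon\end{pmatrix}$$

The singularity at $\epsilon=0$ is removable, and we modify $Q$ smoothly for $\epsilon<-1/2$. We have $f(x)=(x_1,x_2,0)^T+O(|x|^2)$. The covariance of $Q$ at $x=0$ is twice the identity matrix.

Let $\delta(t)=t^{\alpha-1}/c$ and suppose that

$$x(t-1)=\gamma(t)e(t-1)+(0,0,\delta(t))^T \tag{D.4}$$

Then $g=\gamma(t)$, $d=\delta(t)$ and $\epsilon=1/t$, and the first two entries of the column in $Q$ vanish. Substitution in (1.1) gives (D.4) with $t+1$ in place of $t$. Choose $e(0)=(1,1,1)^T$ and $x(0)$ according to (D.4). Then $x(t)\to0$ for every realization. □
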